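\documentclass[a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{Trace Moments of the Sample Covariance Matrix by Folding Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\begin{center}\textbf{Abstract}\end{center}
\noindent
Consider the sample covariance matrix of a $p\times n$ array of iid real entries with mean zero and variance one. We give a short, self-contained proof of Deitmar's expansions for the means and covariances of the traces of its fixed powers. The expansions are uniform in $p\le n$ and require finite moments up to twice the total exponent. We write both quantities exactly as sums over gluings of polygons, weighted by the cumulants of one entry, and remove all folds from the gluings. The folds are counted by matching brackets. In what remains every index occupies at least two corners, and the case of equality gives the second-order terms of both expansions.
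\end{abstract}

\section{Introduction}\label{SecIntro}
Take a $p\times n$ matrix $\bm X=(X_{ij})$ of iid real random variables with $\E[X_{11}]=0$ and $\E[X_{11}^2]=1$, and form the sample covariance matrix $\bm S_{p,n}=\frac1n\bm X\bm X^T$. We work with $p\le n$; transposing $\bm X$ covers the other case. Write $a\land b=\min(a,b)$, $[k]=\{1,\dots,k\}$ and $(x)_k=x(x-1)\cdots(x-k+1)$. For an integer $a\ge0$, the coefficient $\binom ak$ is zero unless $0\le k\le a$.

\subsection{Main results}
We reprove the two main theorems of Deitmar \cite{Deitmar}. Put $\kappa_4=\E[X_{11}^4]-3$.

\begin{theorem}\label{ThmMean}
Let $l\ge1$ and $\E[X_{11}^{2l}]<\infty$. Uniformly in $1\le p\le n$,
\begin{align*}
\E[\tr(\bm S_{p,n}^l)]=\sum_{b=1}^{l\land p}\Bigg[&\frac{\binom pb\binom{n-b}{l+1-b}}{n^l}\,l!\binom{l-1}{b-1}\\
&+\frac{\binom pb\binom{n-b}{l-b}}{n^l}\big\{A_1(l,b)+\kappa_4A_2(l,b)\big\}+\mathcal O\Big(\frac{p^b}{n^{b+1}}\Big)\Bigg],
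\end{align*}
with
\begin{align*}
A_1(l,b)&=\frac{b!\,(l-b)!}{2}\bigg(\binom{2l}{2b}+(2b-1)\binom lb^2\bigg),\\
A_2(l,b)&=b!\,(l-b)!\binom l{b-1}\binom l{b+1}.
\end{align*}
For $l=1$ the term with $\kappa_4$ is absent.
\end{theorem}
\noindent This is proved in Section \ref{SecMean}.

\begin{theorem}\label{ThmCov}
Let $l_1,l_2\ge1$, $L=l_1+l_2$ and $\E[X_{11}^{2L}]<\infty$. Uniformly in $1\le p\le n$,
\begin{align*}
&\Cov[\tr(\bm S_{p,n}^{l_1}),\tr(\bm S_{p,n}^{l_2})]\\
&\qquad=\sum_{b=1}^{L\land p}\Bigg[\frac{\binom pb\binom{n-b}{L-b}}{n^L}\big\{C_1(l_1,l_2,b)+\kappa_4C_2(l_1,l_2,b)\big\}+\mathcal O\Big(\frac{p^b}{n^{b+1}}\Big)\Bigg],
\end{align*}
with
\begin{align*}
C_1(l_1,l_2,b)&=2\,b!\,(L-b)!\sum_{k=0}^b\binom{l_1}k\binom{l_2}{b-k}\sum_{m=0}^{b-k}m\binom{l_1}{k+m}\binom{l_2}{b-m-k},\\
C_2(l_1,l_2,b)&=b!\,(L-b)!\sum_{k=0}^{b-1}\binom{l_1}k\binom{l_1}{k+1}\binom{l_2}{b-1-k}\binom{l_2}{b-k}.
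\end{align*}
\end{theorem}
\noindent This is proved in Section \ref{SecCov}.

\medskip\noindent
In both theorems we bound the total error by $\mathcal O(p/n^2)$, which is the error allowed in the summand $b=1$. The constant depends only on the exponents and on the moments assumed to be finite.

\subsection{Related works}
The proof in \cite{Deitmar} sorts index sequences by their coincidences, including those between a row index and a column index, and splits the resulting graphs into a seed and attached trees. The count uses a bijection that exchanges seeds, the B.E.S.T. theorem on Euler tours, and a formula for bipartite trees with prescribed degrees and a prescribed edge. A binomial identity of P.~Taylor then sums the contributions of the ring-shaped seeds. None of these steps is needed here.

For $p/n\to y>0$, the second-order behavior of the traces goes back to Jonsson \cite{Jonsson} and to Bai and Silverstein \cite{BS}. General fourth moments are covered by \cite{LP,NY}. The unnormalized trace moments are polynomials in $p$ and $n$, so their top coefficients can also be sought from such limit theorems, at the price of the analysis behind them.

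The combinatorial literature is closer to our argument. For real Gaussian entries, gluings of polygons give the genus expansion; see Redelmeier \cite{Redelmeier}. In that case Mingo and V\'azquez-Becerra \cite{MV} identify the pairings which contribute to the correction of the mean, and they obtain the coefficients (\ref{EqMeanCoeff}) with $\kappa_4=0$. Mu\~noz George and Tseng \cite{MT} recently treated the mean for non-Gaussian entries and several independent matrices. They go through double trees, trees with a fourfold edge and two types of unicyclic graphs. Analogous classifications for Wigner matrices appear in \cite{EM,GM}.

For the covariance, Friesen, L\"owe and Stolz \cite{FLS}, following Schenker and Schulz-Baldes \cite{SS}, discard several classes of partitions by separate estimates and delete pairs of neighbors. They arrive at dihedral pairings and at a product formula of the same shape as (\ref{EqCovTop}), and they allow some dependence between the entries. The bijection in our Lemma \ref{LemFoldings} is the dot-diagram bijection of Kusalik, Mingo and Speicher \cite{KMS}, for which we include a proof. Passing to non-backtracking walks is also the idea behind \cite{FS,Kargin}, and the expansion in cumulants is classical \cite{LS}.

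The ingredients are therefore known, and the simplification comes from the order in which we use them. We expand in cumulants first, so that distinct vertices need not carry distinct indices. We then remove the folds from \emph{all} terms by an exact identity, before estimating anything. After this, a single count of corners takes the place of the case analyses for the mean and for the covariance. The proofs do not rely on any of the works cited above.

\subsection{Overview of our method}
Set $T_l=\tr((\bm X\bm X^T)^l)=n^l\tr(\bm S_{p,n}^l)$. The $2l$ factors in a term of $T_l$ sit on the sides of a polygon, and their indices sit on its corners. Taking the mean glues the sides together in blocks. Each block contributes a cumulant, each free row index a factor $p$, and each free column index a factor $n$. For instance, the square has the four gluings $12|34$, $23|41$, $13|24$ and $1234$, and accordingly
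\[
\E[T_2]=pn^2+p^2n+pn+\kappa_4\,pn .
\]
A block which consists of two consecutive sides is a \emph{fold}, and removing it only takes out a factor $p$ or $n$. The ways to insert folds correspond to subsets of the sides, so they are counted by products of two binomial coefficients. Gluings made entirely of successive folds give the leading term of the mean.

Among gluings without folds, the highest order is attained in three ways only. One can glue opposite sides of one polygon, lay two equal polygons on top of each other, or put four sides into a single block. The first way gives the Gaussian correction of the mean, the second gives the Gaussian covariance, and the third gives both terms with $\kappa_4$.

\subsection*{Contents}
Section \ref{SecGluings} introduces gluings and their weights. Section \ref{SecFoldings} removes the folds, and Section \ref{SecReduced} treats the gluings that remain. Sections \ref{SecMean} and \ref{SecCov} read off the two theorems. Appendix \ref{SecComplex} adapts the argument to complex entries.

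\section{Polygons, gluings and weights}\label{SecGluings}

\subsection{Definition (Polygons)}\label{DefPolygon}
The \emph{polygon} $P_l$ is an oriented cycle with $2l$ \emph{sides} and $2l$ \emph{corners}, the corners being alternately black and white. In particular $P_1$ has two sides joining the same two corners. A \emph{labeling} assigns an element of $[p]$ to each black corner and an element of $[n]$ to each white corner. A side $s$ whose black and white ends have labels $i$ and $j$ then has the \emph{position} $(i,j)$, and we put $X_s=X_{ij}$. Multiplying out the trace gives
\begin{equation}\label{EqTrace}
T_l=\sum_{\text{labelings of }P_l}\ \prod_sX_s .
\end{equation}

\subsection{Definition (Gluings and folds)}\label{DefGluing}
A \emph{gluing} of $P_l$ is a partition $\pi$ of its sides into blocks of size at least two. A gluing of $(P_{l_1},P_{l_2})$ is such a partition of the sides of two disjoint polygons, in which at least one block meets both polygons.

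Identify the sides in each block, black end with black end and white end with white end, and make no other identifications. The result is a connected bipartite multigraph $G(\pi)$. Its edges are the blocks, and its vertices are classes of corners. Every corner lies on two sides and every side has one end of each color, so
\begin{equation}\label{EqCorners}
\text{at a vertex with $c$ corners, the sizes of the incident blocks add up to $2c$.}
\end{equation}
It follows that a corner is a vertex on its own if and only if its two sides form a block. Such a block is called a \emph{fold}. A gluing without folds is \emph{reduced}.

\subsection{Definition (Weights)}\label{DefWeight}
As far as the moments of $X_{11}$ exist, its cumulants $\kappa_k$ are defined recursively by
\begin{equation}\label{EqCumulants}
\E[X_{11}^k]=\sum_{\pi\text{ partition of }[k]}\ \prod_{B\in\pi}\kappa_{|B|} .
\end{equation}
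Thus $\kappa_1=0$, $\kappa_2=1$ and $\kappa_4=\E[X_{11}^4]-3$. If $G(\pi)$ has $b$ black and $w$ white vertices, the \emph{weight} of the gluing $\pi$ is
\[
W(\pi)=p^bn^w\prod_{B\in\pi}\kappa_{|B|} .
\]
By \emph{degree} we always mean total degree in $p$ and $n$.

\subsection{Lemma (Mean and covariance as sums of weights)}\label{LemWeights}
Under the moment assumptions of Theorems \ref{ThmMean} and \ref{ThmCov}, respectively,
\[
\E[T_l]=\sum_{\pi\text{ gluing of }P_l}W(\pi),\qquad
\Cov[T_{l_1},T_{l_2}]=\sum_{\pi\text{ gluing of }(P_{l_1},P_{l_2})}W(\pi).
\]
In particular, both are polynomials in $p$ and $n$ which are divisible by $p$.

\begin{proof}
Fix a labeling in (\ref{EqTrace}). Factor $\E[\prod_sX_s]$ over the distinct positions and apply (\ref{EqCumulants}) to each factor. This gives the sum of $\prod_{B\in\pi}\kappa_{|B|}$ over all partitions $\pi$ of the sides such that the position is constant on each block. Since $\kappa_1=0$, only gluings contribute. A given gluing $\pi$ occurs for exactly those labelings that are constant on each vertex of $G(\pi)$, and there are $p^bn^w$ of them. This proves the first formula.

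The same computation on two polygons gives $\E[T_{l_1}T_{l_2}]$. The partitions in which no block meets both polygons contribute $\E[T_{l_1}]\E[T_{l_2}]$, and the second formula follows.
\end{proof}

\section{Counting foldings}\label{SecFoldings}

\subsection{Definition (Foldings)}\label{DefFolding}
Suppose that the side $s$ is followed by $s'$ in a polygon with at least four sides. To \emph{remove} the pair $\{s,s'\}$, delete both sides and the corner between them, called the \emph{tip}, and merge their other two ends. These ends have the same color, so the result is again a polygon.

For $1\le m\le l$, a \emph{folding} of $P_l$ onto $2m$ sides is a set of $l-m$ disjoint pairs of sides that can be removed one after another in some order. We call $s$ the \emph{opening side} of the pair above. This does not depend on the order of removal, because all surviving sides lie on the arc from $s'$ to $s$. The tip has the color of the head of $s$. The \emph{weight} of a folding has one factor $p$ for each black tip and one factor $n$ for each white tip.

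\subsection{Lemma (Total weight of the foldings)}\label{LemFoldings}
For $1\le m\le l$, the foldings of $P_l$ onto $2m$ sides have total weight
\begin{equation}\label{EqF}
F_{l,m}=\sum_{k=0}^{l-m}\binom lk\binom l{k+m}p^kn^{l-m-k}.
\end{equation}

\begin{proof}
We claim that every set $M$ of fewer than $l$ sides is the set of opening sides of exactly one folding. This is clear for $M=\emptyset$. Otherwise some $s\in M$ is followed by a side $s'\notin M$. In a folding with opening sides $M$, the side $s'$ can only be removed together with its current predecessor. It is therefore still present when $s$ is removed, and $\{s,s'\}$ is one of the pairs. This pair may be removed first, since doing so separates no other pair. Hence the foldings with opening sides $M$ correspond bijectively to the foldings of the smaller polygon with opening sides $M\setminus\{s\}$. The claim follows by induction on $|M|$.

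To obtain the weight $p^kn^{l-m-k}$, we must choose $k$ of the $l$ sides with a black head and $l-m-k$ of the $l$ sides with a white head.
\end{proof}

\subsection{Proposition (Removing all folds)}\label{PropReduction}
Let $R_m$ and $R_{m_1,m_2}$ be the total weights of the reduced gluings of $P_m$ and of $(P_{m_1},P_{m_2})$. Under the assumptions of Lemma \ref{LemWeights},
\begin{align}
\E[T_l]&=\frac{pn}{l}F_{l,1}+\sum_{m=1}^lF_{l,m}R_m,\label{EqExactMean}\\
\Cov[T_{l_1},T_{l_2}]&=\sum_{m_1=1}^{l_1}\sum_{m_2=1}^{l_2}F_{l_1,m_1}F_{l_2,m_2}R_{m_1,m_2}.\label{EqExactCov}
\end{align}

\begin{proof}
Removing a fold from a gluing merges precisely the two corners that the fold identified. So the graph just loses a leaf, namely the tip, and the weight loses the corresponding factor $p$ or $n$. Consequently, a folding of each polygon and a gluing $\rho$ of the surviving sides together form a gluing $\pi$, whose weight is the product of their weights.

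Now start from any gluing $\pi$ and remove folds for as long as possible. We end either with a reduced gluing or with a polygon $P_1$ whose two sides form a block. The second outcome is impossible for two polygons, because a block meeting both is never removed.

Suppose that some sequence of removals ends with a reduced gluing $\rho$. Then no sequence removes a block of $\rho$. Indeed, the first such block would be a pair of consecutive sides while all sides of $\rho$ are still present, and so it would be a fold of $\rho$. Since $\rho$ has at least four sides, every maximal sequence thus ends with a reduced gluing that contains $\rho$, and by symmetry equals $\rho$. Hence $\pi$ arises from exactly one choice of foldings and reduced gluing. By Lemma \ref{LemFoldings}, these $\pi$ contribute the sums in (\ref{EqExactMean}) and (\ref{EqExactCov}).

Every other $\pi$ arises from a folding of $P_l$ onto two sides and the gluing of $P_1$, which has weight $pn$. Then all blocks are pairs and $G(\pi)$ is a tree with $l$ edges. By (\ref{EqCorners}), each of its leaves is the tip of a fold. A tree can be pruned, leaf by leaf, down to any prescribed edge, and the surviving edge determines the folding. So $pnF_{l,1}$ counts the weight of each such $\pi$ exactly $l$ times. Lemma \ref{LemWeights} completes the proof.
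\end{proof}

\section{Reduced gluings}\label{SecReduced}

\subsection{Proposition (Reduced gluings of top degree)}\label{PropTop}
We have
\begin{align*}
R_m&=\one_{m\text{ even}}\,(1+\kappa_4\one_{m=2})\,(pn)^{m/2}+(\text{terms of degree}<m),\\
R_{m_1,m_2}&=\one_{m_1=m_2}\,(2m_1+\kappa_4\one_{m_1=1})\,(pn)^{m_1}+(\text{terms of degree}<m_1+m_2).
\end{align*}

\begin{proof}
In a reduced gluing $\rho$, every vertex has at least two corners. The number of vertices is therefore at most $m$, respectively $m_1+m_2$, with equality if and only if every vertex has exactly two corners. Assume this. By (\ref{EqCorners}), each vertex meets either one block of size four or two blocks of size two.

A block of size four shares no vertex with another block, so by connectedness it is the only block. This gives one reduced gluing of $P_2$ and one of $(P_1,P_1)$, each of weight $\kappa_4pn$.

Otherwise all blocks are pairs and $G(\rho)$ is a cycle, of even length because it is bipartite. Length two is allowed. As there are no folds, consecutive sides belong to different edges, so each polygon winds around this cycle without turning back. Every edge is covered twice, which leaves two possibilities.
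\begin{itemize}
\item One polygon $P_m$ winds around twice. Then $m$ is even and $\rho$ pairs opposite sides. Conversely, for even $m$ this pairing is reduced and identifies just the opposite corners, so its weight is $(pn)^{m/2}$.
\item Two polygons wind around once each. Then $m_1=m_2$, and $\rho$ pairs the sides along a color-preserving isomorphism of the two unoriented cycles. There are $2m_1$ such isomorphisms, because the image of one side is arbitrary and determines the rest. Each gives a different reduced gluing of weight $(pn)^{m_1}$.\qedhere
\end{itemize}
\end{proof}

\section{Proving Theorem \ref{ThmMean}}\label{SecMean}

\begin{proof}
Put $N_b=\frac1l\binom l{b-1}\binom lb$. The polynomial $F_{l,m}$ is homogeneous of degree $l-m$. Hence (\ref{EqExactMean}) and Proposition \ref{PropTop} show that, up to terms of degree less than $l$, the mean $\E[T_l]$ equals
\begin{equation}\label{EqMeanTop}
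\sum_{b=1}^lN_b\,p^bn^{l+1-b}+\sum_{1\le q\le l/2}(1+\kappa_4\one_{q=1})(pn)^qF_{l,2q}.
\end{equation}
The coefficient of $p^bn^{l-b}$ in $(pn)^qF_{l,2q}$ is $\binom l{b-q}\binom l{b+q}$. These products are even in $q$, and by Vandermonde's identity their sum over all integers $q$ is $\binom{2l}{2b}$. The coefficient of $p^bn^{l-b}$ in $\E[T_l]$ is therefore
\begin{equation}\label{EqMeanCoeff}
\frac12\bigg(\binom{2l}{2b}-\binom lb^2\bigg)+\kappa_4\binom l{b-1}\binom l{b+1}.
\end{equation}

It remains to pass from powers to the falling factorials in the statement. Since $l!\binom{l-1}{b-1}=b!\,(l+1-b)!\,N_b$, the main term of Theorem \ref{ThmMean} is $Q/n^l$, where
\[
Q=\sum_{b=1}^lN_b\,(p)_b(n-b)_{l+1-b}+\sum_{b=1}^l\frac{A_1(l,b)+\kappa_4A_2(l,b)}{b!\,(l-b)!}\,(p)_b(n-b)_{l-b}.
\]
Here we could extend the sums to $b=l$ because $(p)_b=0$ for $b>p$. The part of $Q$ of degree $l+1$ is the first sum in (\ref{EqMeanTop}). In the first sum of $Q$, the coefficient of $p^bn^{l-b}$ is
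\[
-\binom{b+1}2N_{b+1}-\big(b+(b+1)+\dots+l\big)N_b
=-\frac{b(l-b)+b(l+b)}{2l}\binom lb^2=-b\binom lb^2 .
\]
Adding $(A_1+\kappa_4A_2)/(b!\,(l-b)!)$ from the second sum gives exactly (\ref{EqMeanCoeff}). Thus $\E[T_l]-Q$ is a polynomial of degree at most $l-1$ which is divisible by $p$. For $p\le n$ it is $\mathcal O(pn^{l-2})$, and division by $n^l$ proves the theorem.
\end{proof}

\section{Proving Theorem \ref{ThmCov}}\label{SecCov}

\begin{proof}
By (\ref{EqExactCov}) and Proposition \ref{PropTop}, up to terms of degree less than $L$, the covariance $\Cov[T_{l_1},T_{l_2}]$ equals
\begin{equation}\label{EqCovTop}
\sum_{m=1}^{l_1\land l_2}(2m+\kappa_4\one_{m=1})(pn)^mF_{l_1,m}F_{l_2,m}.
\end{equation}
By (\ref{EqF}), the coefficient of $p^bn^{L-b}$ in this expression is
\[
\sum_{m\ge1}(2m+\kappa_4\one_{m=1})\sum_{k=0}^{b-m}\binom{l_1}k\binom{l_1}{k+m}\binom{l_2}{b-m-k}\binom{l_2}{b-k}
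=\frac{C_1+\kappa_4C_2}{b!\,(L-b)!},
\]
where $C_i=C_i(l_1,l_2,b)$. The main term of Theorem \ref{ThmCov}, multiplied by $n^L$, is obtained from (\ref{EqCovTop}) by replacing each $p^bn^{L-b}$ with $(p)_b(n-b)_{L-b}$. This does not affect the part of degree $L$. The difference from $\Cov[T_{l_1},T_{l_2}]$ is therefore a polynomial of degree at most $L-1$ which is divisible by $p$. For $p\le n$ it is $\mathcal O(pn^{L-2})$, and division by $n^L$ proves the theorem.
\end{proof}

\appendix
\section{Adaptation to complex entries}\label{SecComplex}
This appendix is not needed for the two theorems. Let the entries be iid and complex, with $\E[X_{11}]=0$, $\E[|X_{11}|^2]=1$ and finite absolute moments of the same orders as before. Put $\tau=\E[X_{11}^2]$ and $T_l=\tr((\bm X\bm X^*)^l)$.

Sides with a white head now carry an entry, and sides with a black head carry a conjugated entry. In Lemma \ref{LemWeights}, a block with $i$ sides of the first kind and $j$ of the second contributes the joint cumulant $\kappa_{i,j}$ of $i$ copies of $X_{11}$ and $j$ copies of $\overline{X_{11}}$. We have
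\[
\kappa_{1,1}=1,\qquad\kappa_{2,0}=\overline{\kappa_{0,2}}=\tau,\qquad\kappa_{2,2}=\E[|X_{11}|^4]-2-|\tau|^2 .
\]
A fold contains one side of each kind, so Proposition \ref{PropReduction} is unchanged. In Proposition \ref{PropTop}, a block of size four contributes $\kappa_{2,2}$, and the pairing of opposite sides of $P_{2q}$ contributes $|\tau|^{2q}$. Of the $2m$ isomorphisms between two copies of $P_m$, the $m$ that preserve the orientation contribute $|\tau|^{2m}$ each, and the others contribute $1$. Hence (\ref{EqMeanTop}) and (\ref{EqCovTop}) remain valid after the replacements
\begin{align*}
1+\kappa_4\one_{q=1}\ &\longmapsto\ |\tau|^{2q}+\kappa_{2,2}\one_{q=1},\\
2m+\kappa_4\one_{m=1}\ &\longmapsto\ m(1+|\tau|^{2m})+\kappa_{2,2}\one_{m=1}.
\end{align*}
The complex covariance formula in \cite[Theorem 3]{Deitmar} has $|\tau|^{4m}$ where we find $|\tau|^{2m}$. The identity $\operatorname{Var}[T_1]=pn\,(\E[|X_{11}|^4]-1)$ agrees with the exponent $2m$, and it rules out $4m$ when $0<|\tau|<1$.

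\section*{List of symbols}
\begin{tabular}{ll}
$T_l$ & the unnormalized trace $n^l\tr(\bm S_{p,n}^l)$\\
$P_l$ & the two-colored polygon with $2l$ sides (see \ref{DefPolygon})\\
$G(\pi)$, $W(\pi)$ & graph and weight of a gluing (see \ref{DefGluing} and \ref{DefWeight})\\
$\kappa_k$ & the $k$-th cumulant of $X_{11}$ (see \ref{DefWeight})\\
$F_{l,m}$ & total weight of the foldings of $P_l$ onto $2m$ sides (see \ref{LemFoldings})\\
$R_m$, $R_{m_1,m_2}$ & total weights of the reduced gluings (see \ref{PropReduction})
\end{tabular}

\end{document}
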